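# Metropolising forward filtering backward sampling at the ideal acceptance rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter followed by backward sampling returns a trajectory whose law approximates the smoothing distribution of a state-space model. Olsson and Rydén removed the error by a Metropolis–Hastings step based on a ratio of likelihood estimates. That step needs a number $N$ of particles proportional to the length $n$ of the record, and its worst-case convergence rate need not improve with $N$. We keep their proposal, but recompute the denominator of the ratio with a conditional particle filter coupled to the proposing filter. The resulting sampler is exact and costs $O(nN)$ per iteration. With bounded weights its geometric rate is $O(1/N)$. Under a contraction condition, its acceptance probability is within a factor $e^{-C(\sigma+\sigma^2)}$, where $\sigma=\sqrt{n+1}/N$, of that of the ideal sampler which knows the proposal density. This holds for every pair of trajectories. Order $\sqrt n$ particles therefore suffice, and an example shows that no acceptance rule can do with fewer.

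## 1 Introduction

This paper concerns exact Markov chain Monte Carlo sampling of the hidden trajectory $X_{0:n}$ of a state-space model, given observations $y_{0:n}$. An approximate draw is provided by particle *forward filtering backward sampling* (FFBS), which runs a filter with $N$ particles and then selects one particle per time step, going backwards.

Olsson and Rydén [16], extending the particle independent Metropolis–Hastings sampler of [1], used this draw as a Metropolis–Hastings candidate. The ideal acceptance probability involves the density of the candidate, which is intractable. They showed that it can be replaced by $1\wedge\widehat Z'/\widehat Z$, where $\widehat Z'$ is the likelihood estimate of the proposing filter and $\widehat Z$ is the estimate stored at the last acceptance. Their main result is that this sampler is exact for every $N$, and uniformly ergodic when the weights are bounded.

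The replacement has a price. For stable models $\log\widehat Z$ has variance of order $n/N$ [3], so $N$ must be proportional to $n$, and an accepted move costs order $n^2$. We show that this price is due to the acceptance rule, not to the proposal. Having drawn the candidate, we run a second filter, conditioned on the current trajectory and coupled to the first, and use its estimate as the denominator. Informally, the two filters then differ in a bounded number of particles per time step, and the variance of the log-ratio falls to order $n/N^2$. Our results are the following.

- The new sampler is exact for every $N$ and for general auxiliary particle filters (Theorem 1).
- Under the boundedness assumption of [16], its uniform geometric rate is $O(1/N)$ (Theorem 2). The sampler of [16] does not have this property.
- Under a contraction assumption, it matches the ideal sampler pointwise up to a factor depending only on $\sqrt{n+1}/N$ (Theorem 3). This is our main result. It gives convergence uniformly in $n$ at cost $O(n^{3/2})$ per iteration (Corollary 4).
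- The order $\sqrt n$ is optimal among all acceptance rules for this proposal (Proposition 5).

The main alternative to independent proposals is particle Gibbs. With ancestral tracing it also has rate $O(1/N)$, and needs $N$ proportional to $n$ [2, 14]. With backward sampling [18] it mixes at cost $O(n\log n)$ if the transition densities and weights are bounded above and below [13]; see [5] for a Metropolised backward pass within that algorithm. On such models particle Gibbs with backward sampling remains cheaper than our sampler. Our assumption also covers contracting dynamics whose transition laws do not overlap. Section 4 gives such a model in which the sampler of [16] and both forms of particle Gibbs need order $n^2$ operations per move, while ours needs $O(n^{3/2})$.

Several ingredients are borrowed.

- Correlating the two estimates in the ratio is the idea of the correlated pseudo-marginal method [7]. The theory there is for independent latent variables, and its extension to particle filters is left open.
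- The coupling of parent indices is from [4]. It was used to correlate likelihood estimates in [11].
- Our proof of exactness is a swap argument, as for the exchange algorithm [15].
- Ensemble rejection sampling [8] also compares a likelihood estimate with a version in which the selected path has been replaced. Its guarantee needs $N$ proportional to $n$ and costs $O(n^3)$.
- Time-uniform asymptotic variance bounds for a costlier coupling of particle filters are in [12], where the bound for index coupling grows exponentially with time.

To our knowledge, the acceptance rule and its comparison with the ideal sampler are new.

## 2 Preliminaries

The hidden chain lives on a Polish space $\mathcal X$. It has initial density $\rho$ and transition density $q$ with respect to a $\sigma$-finite measure. The observations are fixed, and $g_k(x)$ is the density of $y_k$ given $X_k=x$. The smoothing distribution of $\mathbf x=x_{0:n}$ has density
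$$
\phi(\mathbf x)=Z^{-1}\rho(x_0)g_0(x_0)\prod_{k=1}^nq(x_{k-1},x_k)g_k(x_k),\qquad 0<Z<\infty .
$$
We use the same symbol for a density and its measure, and all trajectories below lie in $\{\phi>0\}$. We write $\mu(f)=\int f\,d\mu$ and $\|\mu-\mu'\|_{\rm TV}=\sup_A|\mu(A)-\mu'(A)|$. Throughout,
$$
\sigma=\sqrt{n+1}/N .
$$

## 3 Algorithms

### 3.1 Particle smoothing

An auxiliary particle filter is specified by an initial density $\rho_0$, proposal kernels $R_k$ with densities $r_k$, and adjustment functions $\vartheta_k>0$, with $\vartheta_n=1$. Its weight functions are
$$
\omega_0=\frac{\rho g_0}{\rho_0},\qquad \omega_k(x,u)=\frac{q(x,u)g_k(u)}{\vartheta_{k-1}(x)r_k(x,u)} .
$$
We assume that $\rho_0$ and $r_k$ are positive exactly where $\rho g_0$ and $qg_k$ are, so that the filter cannot die.

The particles $\xi_0^1,\dots,\xi_0^N$ are drawn independently from $\rho_0$ and have weights $\omega_0^i=\omega_0(\xi_0^i)$. Put
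$$
\Omega_k=\sum_i\omega_k^i\vartheta_k(\xi_k^i),\qquad W_k^i=\frac{\omega_k^i\vartheta_k(\xi_k^i)}{\Omega_k},\qquad \widehat Z=\prod_{k=0}^n\frac{\Omega_k}N .
$$
At time $k\ge1$, each particle independently draws a parent index $I_k^i$ from $W_{k-1}$ and a position $\xi_k^i$ from $R_k(\xi_{k-1}^{I_k^i},\cdot)$. Its weight is $\omega_k^i=\omega_k(\xi_{k-1}^{I_k^i},\xi_k^i)$.

Let $b_k(i\mid u)$ be the probabilities proportional to $\omega_{k-1}^iq(\xi_{k-1}^i,u)$. FFBS draws $J_n$ from $W_n$, then $J_{k-1}$ from $b_k(\cdot\mid\xi_k^{J_k})$ for $k=n,\dots,1$, and returns $(\xi_k^{J_k})_{k=0}^n$. We denote the law of this trajectory by $\nu$.

The *conditional filter* with reference $\mathbf x$ and slots $\mathbf j=j_{0:n}$ sets $\xi_k^{j_k}=x_k$ and draws $I_k^{j_k}$ from $b_k(\cdot\mid x_k)$. The other particles, which we call *free*, are generated as before. Let $\Psi_{\mathbf x,\mathbf j}(dz)$ be the law of the resulting system $z$ of positions and parent indices. The identity underlying [16], verified again in Section A.1, states that the output, the indices and the particle system of FFBS have joint law
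$$
N^{-(n+1)}\,\phi(d\mathbf x)\,\Psi_{\mathbf x,\mathbf j}(dz)\,\frac{Z}{\widehat Z(z)} .\tag{3.1}
$$
In particular (compare [10]), $\nu=p\phi$ with
$$
p(\mathbf x)=N^{-(n+1)}\sum_{\mathbf j}\Psi_{\mathbf x,\mathbf j}(Z/\widehat Z).\tag{3.2}
$$

### 3.2 A sampler with a coupled denominator

For each $k$, let the kernel $K_k(x,x';\cdot)$ be the law of a pair $(U,U')$ with marginals $R_k(x,\cdot)$ and $R_k(x',\cdot)$. We require that exchanging $x$ and $x'$ exchanges $U$ and $U'$, and that $U=U'$ when $x=x'$. The algorithm needs to draw $U$ given $U'$. There are two natural choices.

*Overlap coupling.* For $x\ne x'$, let $o(u)=\frac12\min\{r_k(x,u),r_k(x',u)\}$. Given $U'$, set $U=U'$ with probability $o(U')/r_k(x',U')$. Otherwise draw $U$ from $R_k(x,\cdot)$ repeatedly, keeping it with probability $1-o(U)/r_k(x,U)$. The joint law consists of $o$ on the diagonal plus a multiple of the product of the two residuals, so it is symmetric. Each trial succeeds with probability at least $1/2$. This damped maximal coupling is as in [9].

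*Common noise.* If $R_k(x,\cdot)$ is simulated as $f_k(x,e)$ with random $e$, store $e$ and use it for both $x$ and $x'$.

**Algorithm 1.** The input is the current trajectory $\mathbf x$.

1. Run FFBS, obtaining indices $J_{0:n}$ and a candidate $\mathbf x'$. Mark the variables of this filter with primes.
2. Set $\xi_0^{J_0}=x_0$, and $\xi_0^i=\xi_0'^{\,i}$ for $i\neq J_0$. Compute the weights.
3. For $k=1,\dots,n$, do the following and then compute the weights.
   - Set $\xi_k^{J_k}=x_k$ and draw $I_k^{J_k}$ from $b_k(\cdot\mid x_k)$.
   - For each $i\ne J_k$, let $l=I_k'^{\,i}$. Set $I_k^i=l$ with probability $1\wedge W_{k-1}^l/W_{k-1}'^{\,l}$. Otherwise draw $I_k^i$ with probabilities proportional to $(W_{k-1}-W_{k-1}')^+$.
   - For each $i\ne J_k$, draw $\xi_k^i$ from the law of $U$ given $U'=\xi_k'^{\,i}$ under $K_k(\xi_{k-1}^{I_k^i},\xi_{k-1}'^{\,I_k'^{\,i}};\cdot)$.
4. Return $\mathbf x'$ with probability $1\wedge\widehat Z'/\widehat Z$, and $\mathbf x$ otherwise.

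With either coupling the expected cost is $O((n+1)N)$. No bounds on the model need be known, and only the trajectory is kept between iterations. Let $P$ be the transition kernel of the algorithm. All proofs are in the appendix.

**Theorem 1.** *For every $N\ge1$, the kernel $P$ is reversible with respect to $\phi$.*

The following is the assumption under which [16] proves uniform ergodicity.

**A1.** $\bar G=\max_k\|\omega_k\|_\infty\|\vartheta_k\|_\infty<\infty$.

**Theorem 2.** *Assume A1 and let $C_n=(3^{n+1}+n+1)\bar G^{n+1}/Z$. For all $N,\ell\ge1$ and all $\mathbf x$,*
$$
\|P^\ell(\mathbf x,\cdot)-\phi\|_{\rm TV}\le\Big(\frac{C_n}{N+C_n}\Big)^\ell .
$$

### 3.3 Comparison with the ideal sampler

Let $\alpha(\mathbf x,\mathbf x')$ be the probability that Algorithm 1 accepts, given the current trajectory $\mathbf x$ and the candidate $\mathbf x'$. The ideal independence sampler with proposal $\nu$ accepts with probability
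$$
\alpha_{\rm id}(\mathbf x,\mathbf x')=1\wedge\frac{p(\mathbf x)}{p(\mathbf x')} .
$$
By detailed balance, no $\phi$-reversible rule for this proposal accepts more often [17].

To control the dependence on $n$ we need a stability condition. Given positive functions $G_k$ and a Markov chain $(U_l)$ with kernels $R_l$, put
$$
H_{k,m}(u)=\mathbb E\Big[\prod_{l=k}^{m-1}G_l(U_l)\,\Big|\,U_k=u\Big],\qquad 0\le k\le n,\quad k\le m\le n+1 .
$$

**A2.** There are a measurable metric $d\le1$ on $\mathcal X$ and constants $L>0$, $\varepsilon\in(0,1)$ such that the following hold.

1. The weights depend only on the current position: $\omega_k^i\vartheta_k(\xi_k^i)=G_k(\xi_k^i)$ for positive functions $G_k$.
2. $|\log G_k(u)-\log G_k(u')|\le L\,d(u,u')$ for all $k,u,u'$.
3. For $1\le k\le n$, $k\le m\le n+1$ and $(U,U')\sim K_k(x,x';\cdot)$,
$$
\mathbb E[H_{k,m}(U)\,d(U,U')]\le(1-\varepsilon)\,d(x,x')\,\mathbb E[H_{k,m}(U)] .
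$$

Part 1 holds for the bootstrap and fully adapted filters. Part 3 holds in two standard settings.

- *Strong mixing.* Suppose $0<r_-\le r_k\le r_+$. Take the discrete metric and the overlap coupling. Then $\mathbb E[H(U)\mathbf 1\{U=U'\}]\ge\frac{r_-}{2r_+}\mathbb E[H(U)]$ for every $H\ge0$, so $\varepsilon=r_-/(2r_+)$ works. Part 2 then says that $\sup G_k/\inf G_k\le e^L$.
- *Contracting dynamics.* Suppose $d(f_k(x,e),f_k(x',e))\le(1-\varepsilon)d(x,x')$ for all $e$. Take common noise. No bound on the transition densities is needed.

**Theorem 3.** *Assume A2. There is a constant $C$, depending only on $L$ and $\varepsilon$, such that for all $n\ge0$, $N\ge1$ and all trajectories $\mathbf x,\mathbf x'$,*
$$
e^{-C(\sigma+\sigma^2)}\,\alpha_{\rm id}(\mathbf x,\mathbf x')\le\alpha(\mathbf x,\mathbf x')\le\alpha_{\rm id}(\mathbf x,\mathbf x').
$$

The Dirichlet forms of the two samplers, and hence their spectral gaps, agree within the same factor. The proof also gives absolute bounds.

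**Corollary 4.** *Assume A2. With $C$ depending only on $L$ and $\varepsilon$:*

*(a) the stationary acceptance rate is at least $e^{-C(\sigma+\sigma^2)}$;*

*(b) $\|P^\ell(\mathbf x,\cdot)-\phi\|_{\rm TV}\le(1-e^{-C(n+1)/N})^\ell$ for every $\mathbf x$;*

*(c) if the chain starts from an FFBS draw, then for all $t\ge0$ and $\ell\ge1$,*
$$
\|\nu P^\ell-\phi\|_{\rm TV}\le\big(1-e^{-\sigma t-C(\sigma+\sigma^2)}\big)^\ell+2\ell\,e^{C\sigma^2-t^2/C}.
$$

Take $N=\lceil\sqrt{n+1}\,\rceil$ and $t=\frac12\log\ell$ in (c). The error then decays faster than every power of $\ell$, uniformly in $n$. Alternatively, for $\delta\le1/e$, take $N\ge\sqrt{(n+1)\log(1/\delta)}$ and let $t$ be a large multiple of $\sqrt{\log(1/\delta)}$. The error is then at most $\delta$ after $O(\log(1/\delta))$ iterations.

These results concern the sampled trajectory. We do not claim that the Rao-Blackwellised averages of [16] remain exact when computed from the particle systems of Algorithm 1.

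## 4 Example

Let $\theta_0,\theta_1,\dots$ be independent fair bits, and put
$$
X_{-1}=0,\qquad X_k=(X_{k-1}+2\theta_k)/3 .
$$
The state space is the countable set of finite ternary expansions with digits $0$ and $2$, with the discrete topology and counting measure. Let $g_k(x)=1$ for $x<1/3$ and $g_k(x)=2$ for $x\ge2/3$, so that $g_k(X_k)=1+\theta_k$. Up to a constant, this is the likelihood of a noisy observation of the bit. We use the bootstrap filter and common noise. Then A2 holds with $d(x,x')=|x-x'|$, $\varepsilon=2/3$ and $L=3\log2$. Let $\mathbf x^\circ$ be the trajectory whose bits all equal one.

**Proposition 5.** *In this model the following hold for all $n\geq 0$ and $N\geq 1$.*

*(a) Consider any sampler which either keeps its trajectory or accepts a candidate with law $\nu$, and whose trajectory has law $\phi$ in stationarity. Its stationary acceptance rate is at most $e^{-\sigma^2/512}$. If its trajectories form a Markov chain, it leaves $\mathbf x^\circ$ with probability at most $e^{-3(n+1)/(32N)}$.*

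*(b) The sampler of [16] has stationary acceptance rate at most $e^{-(n+1)/(48N)}$. Started from the particle system whose bits all equal one, its trajectory after $\ell$ steps is at total variation distance*
$$
\big(1-(2/3)^{n+1}\big)\big(1-(3/4)^{n+1}\big)^\ell
$$
*from $\phi$, whatever the value of $N$.*

*(c) An iteration of particle Gibbs, with or without backward sampling, changes $X_0$ with probability at most $e^{-(n+1)/(2N)}$.*

Part (a) shows that the exponents $\sigma^2$ and $(n+1)/N$ in Corollary 4(a) and (b) cannot be improved in order by any acceptance rule. Part (b) shows that Theorem 2 fails for the sampler of [16].

Since $Ne^{c(n+1)/N}\ge c(n+1)$, the samplers in (b) and (c) need order $n^2$ operations per accepted move or per change of $X_0$, for every choice of $N$. Algorithm 1 with $N=\lceil\sqrt{n+1}\,\rceil$ reaches any fixed accuracy in $O(n^{3/2})$ operations.

## A Proofs

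### A.1 Proof of Theorem 1

We first verify (3.1). Write $i_k=I_k^{j_k}$, $u_k=\xi_{k-1}^{i_k}$ and $x_k=\xi_k^{j_k}$. Divide the joint density of the FFBS variables by the density of $\Psi_{\mathbf x,\mathbf j}$. The factors of the free particles cancel, leaving
$$
\begin{aligned}
&\rho_0(x_0)W_n^{j_n}\prod_{k=1}^nW_{k-1}^{i_k}r_k(u_k,x_k)\frac{b_k(j_{k-1}\mid x_k)}{b_k(i_k\mid x_k)}\\
&\qquad=\rho_0(x_0)\prod_{k=0}^n\frac{\omega_k^{j_k}}{\Omega_k}\prod_{k=1}^n\frac{\vartheta_{k-1}(u_k)r_k(u_k,x_k)\,q(x_{k-1},x_k)}{q(u_k,x_k)}
=\frac{Z\phi(\mathbf x)}{N^{n+1}\widehat Z}.
\end{aligned}
$$

Next define a joint law $\Gamma=\Gamma_{\mathbf x,\mathbf x',\mathbf j}$ of two conditional filters, with references $\mathbf x,\mathbf x'$ and common slots $\mathbf j$, forwards in time. At time $0$ they share their free particles. At time $k\geq1$ the free pairs are conditionally independent. Each pair draws its parent indices from
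$$
(W^i\wedge W'^{\,i})\mathbf 1\{i=i'\}+\frac{(W^i-W'^{\,i})^+(W'^{\,i'}-W^{i'})^+}{\sum_l(W^l-W'^{\,l})^+},
$$
where $W=W_{k-1}$ and $0/0=0$, and then draws its positions from $K_k$. The two reference parents are drawn independently.

The marginals of $\Gamma$ are $\Psi_{\mathbf x,\mathbf j}$ and $\Psi_{\mathbf x',\mathbf j}$, and exchanging $\mathbf x$ and $\mathbf x'$ exchanges the two systems. Each step of $\Gamma$ factorises into the step of the primed system, which does not depend on the unprimed past, and the conditional step used in Algorithm 1. Hence Steps 2 and 3 draw $z$ from its conditional law given $z'$ under $\Gamma$.

By (3.1), the variables generated from the input $\mathbf x$ therefore have law
$$
N^{-(n+1)}\phi(d\mathbf x')\,\Gamma_{\mathbf x,\mathbf x',\mathbf j}(dz,dz')\,Z/\widehat Z' .
$$
Multiplying by $1\wedge\widehat Z'/\widehat Z$ shows that the accepted moves have law $a(\mathbf x,\mathbf x')\phi(d\mathbf x')$, where
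$$
a(\mathbf x,\mathbf x')=N^{-(n+1)}\sum_{\mathbf j}\Gamma_{\mathbf x,\mathbf x',\mathbf j}\Big(\frac Z{\widehat Z\vee\widehat Z'}\Big).\tag{A.1}
$$
This function is symmetric, which proves reversibility. ∎

By (3.2) and (A.1), we also have
$$
\alpha(\mathbf x,\mathbf x')=a(\mathbf x,\mathbf x')/p(\mathbf x'),\qquad a(\mathbf x,\mathbf x')\le p(\mathbf x)\wedge p(\mathbf x').\tag{A.2}
$$

From now on $\mathbf x,\mathbf x',\mathbf j$ are fixed, and $\mathbb E$ denotes expectation under $\Gamma$. Let $\mathcal F_k$ be generated by both systems up to time $k$, with $\mathcal F_{-1}$ trivial, and let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

### A.2 Proof of Theorem 2

Put $A_0=1$, $v_k^i=A_k\omega_k^i\vartheta_k(\xi_k^i)/N$ and $A_{k+1}=\sum_iv_k^i$. Then $A_k\le\bar G^k$ and $A_{n+1}=\widehat Z$. Define
$$
e_k=\sum_i\Big(v_k^i+v_k'^{\,i}-2(v_k^i\wedge v_k'^{\,i})\mathbf 1\{\xi_k^i=\xi_k'^{\,i}\}\Big)\ \ge\ |A_{k+1}-A'_{k+1}| .
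$$
Let $\bar A=A_{k+1}\vee A_{k+1}'$. A free pair at time $k+1$ has equal parent positions with conditional probability at least
$$
\frac1{\bar A}\sum_i(v_k^i\wedge v_k'^{\,i})\mathbf 1\{\xi_k^i=\xi_k'^{\,i}\}=\frac{A_{k+1}+A_{k+1}'-e_k}{2\bar A}\ge1-\frac{e_k}{\bar A}.
$$
Such a pair has equal positions and weights, so it contributes at most $\bar Ge_k/N$ to $e_{k+1}$. Any pair contributes at most $2\bar G\bar A/N$. Adding the reference pair gives
$$
\mathbb E_ke_{k+1}\le3\bar Ge_k+2\bar G^{k+2}/N .
$$
Since $e_0\le2\bar G/N$, we obtain $\mathbb E|\widehat Z-\widehat Z'|\le(3\bar G)^{n+1}/N$.

Now let $\beta_n=1$ and
$$
\beta_k(x)=\int R_{k+1}(x,du)\,\omega_{k+1}(x,u)\vartheta_{k+1}(u)\beta_{k+1}(u)\le\bar G^{n-k}.
$$
Put $\tau_k=\sum_iv_k^i\beta_k(\xi_k^i)$, so that $\tau_n=\widehat Z$. A free particle contributes $\tau_k/N$ to $\mathbb E_k\tau_{k+1}$, and $Z/N$ to $\mathbb E\tau_0$. At each time the reference contributes at most $\bar G^{n+1}/N$. Thus $\mathbb E\widehat Z\le Z+(n+1)\bar G^{n+1}/N$.

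Together these bounds give $\mathbb E(\widehat Z\vee\widehat Z')\le Z(1+C_n/N)$. By Jensen's inequality in (A.1), $a\ge N/(N+C_n)$. Hence $P(\mathbf x,\cdot)\ge\frac N{N+C_n}\phi$ for all $\mathbf x$, and the theorem follows. ∎

### A.3 Stability of the model

In Sections A.3–A.6 we assume A2. The constants $C$, and those implicit in $O(\cdot)$, depend only on $L$ and $\varepsilon$ and may change from line to line. Rescaling $G_k$ changes neither $W_k$ nor $\widehat Z/Z$, so we may assume $e^{-L}\le G_k\le1$. Since $d\le1$, the oscillation of a function $f$ is at most its Lipschitz constant $\operatorname{Lip}(f)$.

We use a concave transform of the distance, a standard device in coupling arguments. Put
$$
\Lambda=\frac{4L}{\varepsilon^2},\qquad\psi(t)=1-e^{-\Lambda t},\qquad\gamma=\sup_{0<t\le1}\frac{\psi((1-\varepsilon/2)t)}{\psi(t)}<1 .
$$
Then $\psi(1)t\le\psi(t)\le\Lambda t$ on $[0,1]$. Define the Markov kernels
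$$
S_{k,m}(x,du)=R_k(x,du)H_{k,m}(u)/R_kH_{k,m}(x).
$$

**Lemma 6.** *We have $\operatorname{Lip}(\log H_{k,m})\le L/\varepsilon$. For $0\le l\le k\le n$ and $k\le m\le n+1$,*
$$
\operatorname{Lip}(S_{l+1,m}\cdots S_{k,m}f)\le C\gamma^{k-l}\operatorname{Lip}(f).
$$

*Proof.* Write $H=H_{k,m}$. Let $\widetilde{\mathbb E}$ be expectation under $K_k(x,x';\cdot)$ reweighted by $H(U)$, so that $\widetilde{\mathbb E}d(U,U')\le(1-\varepsilon)d(x,x')$. If $\log H$ is $(L/\varepsilon)$-Lipschitz, Jensen's inequality gives
$$
\frac{R_kH(x')}{R_kH(x)}=\widetilde{\mathbb E}\frac{H(U')}{H(U)}\ge e^{-(L/\varepsilon)(1-\varepsilon)d(x,x')}.
$$
As $H_{k-1,m}=G_{k-1}R_kH$, the first claim follows by backward induction from $H_{m,m}=1$ or $H_{n,n+1}=G_n$.

For the second claim, consider the measure
$$
K_k(x,x';du,du')\min\Big\{\frac{H(u)}{R_kH(x)},\frac{H(u')}{R_kH(x')}\Big\}.
$$
Its marginals are dominated by $S_{k,m}(x,\cdot)$ and $S_{k,m}(x',\cdot)$, so it can be completed to a coupling of these laws. The minimum is at least its first entry times $e^{-(L/\varepsilon)(d(u,u')+d(x,x'))}$. Under the completed coupling, the mean of $e^{-\Lambda d(U,U')}$ is therefore at least
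$$
\widetilde{\mathbb E}\,e^{-(\Lambda+L/\varepsilon)d(U,U')-(L/\varepsilon)d(x,x')}\ge e^{-\Lambda(1-\varepsilon/2)d(x,x')}\ge1-\gamma\psi(d(x,x')).
$$
So $S_{k,m}$ contracts the Lipschitz seminorm for $\psi\circ d$ by the factor $\gamma$. That seminorm is equivalent to $\operatorname{Lip}$. ∎

Put $\bar S_{l,k}=S_{l+1,k}\cdots S_{k,k}$, the identity if $l=k$. The normalised Feynman–Kac flow from time $l$ to time $k$ is
$$
\Phi_{l,k}(\mu)(f)=\mu(H_{l,k}\bar S_{l,k}f)/\mu(H_{l,k}),
$$
and $\Phi_{l,k}=\Phi_{l+1,k}\circ\Phi_{l,l+1}$ for $l<k$. Define
$$
\mu_k=\Phi_{0,k}(\rho_0),\qquad h_k=\frac{H_{k,n+1}}{\mu_k(H_{k,n+1})},\qquad F(\mathbf x)=\sum_{k=0}^n\{h_k(x_k)-\mu_k(h_k^2)\}.
$$
By Lemma 6, $1/C\le h_k\le C$ and $\operatorname{Lip}(h_k)\le C$.

Under $\phi$ the trajectory is a Markov chain with kernels $S_{k,n+1}$ and marginals $h_k\mu_k$. Thus $\phi(F)=0$. By Lemma 6, the Doob martingale of $F$ has increments bounded by $C$. Hoeffding's lemma then gives
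$$
|F|\le C(n+1),\qquad\phi(|F|)\le C\sqrt{n+1},\qquad\phi(e^{\lambda F})\le e^{C\lambda^2(n+1)}\quad(\lambda\in\mathbb R).\tag{A.3}
$$

### A.4 The reciprocal likelihood estimate

All definitions in this section also have primed versions. Let $\eta_k=N^{-1}\sum_i\delta_{\xi_k^i}$, $\zeta_0=\rho_0$ and $\zeta_k=\Phi_{k-1,k}(\eta_{k-1})$. Given $\mathcal F_{k-1}$, the $N-1$ free particles are independent with law $\zeta_k$. So, for an $\mathcal F_{k-1}$-measurable function $f$ with $\zeta_k(f)=0$,
$$
\mathbb E_{k-1}\eta_k(f)=f(x_k)/N,\qquad\mathbb E_{k-1}\eta_k(f)^2\le\|f\|_\infty^2/N.\tag{A.4}
$$

Put $w_{k,m}=H_{k,m}/\zeta_k(H_{k,m})$, $w_k=w_{k,n+1}$ and $T_k=\eta_k(w_k)$. All of these lie in $[1/C,C]$. Since
$$
\zeta_k(H_{k,n+1})=\eta_{k-1}(H_{k-1,n+1})/\eta_{k-1}(G_{k-1})
$$
and $Z=\rho_0(H_{0,n+1})$, telescoping gives $\widehat Z/Z=\prod_kT_k$. Define
$$
c_k=\mathbb E_{k-1}(1/T_k),\qquad D_k=\frac1{c_kT_k},\qquad B=\prod_{k=0}^nc_k .
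$$
Then $Z/\widehat Z=B\prod_kD_k$, and by (A.4),
$$
\mathbb E_{k-1}D_k=1,\qquad1/C\le D_k\le C,\qquad\mathbb E_{k-1}(D_k-1)^2\le C/N.\tag{A.5}
$$

Let $\Gamma^*=(\prod_kD_k')\Gamma$. This is a probability measure, and we write $\mathbb E^*$ for its expectation. For $\mathcal F_k$-measurable $V$ we have $\mathbb E^*_{k-1}V=\mathbb E_{k-1}(D_k'V)$.

We use the local error decomposition familiar from [6]. For $l\le k\le n$, put
$$
\Delta_{l,k}(f)=\Phi_{l,k}(\eta_l)(f)-\Phi_{l,k}(\zeta_l)(f)=\frac{\eta_l(\chi)}{\eta_l(w_{l,k})},\qquad
\chi=w_{l,k}\big\{\bar S_{l,k}f-\zeta_l(w_{l,k}\bar S_{l,k}f)\big\}.\tag{A.6}
$$
Here $\zeta_l(\chi)=0$. If $\operatorname{Lip}(f)\le C$, then $\|\chi\|_\infty\le C\gamma^{k-l}$ by Lemma 6. Abbreviate $\Delta=\Delta_{l,k}(f)$ and note that $\Delta=\eta_l(\chi)-\Delta\,\eta_l(w_{l,k}-1)$. Then (A.4) and the Cauchy–Schwarz inequality yield
$$
|\Delta|\le C\gamma^{k-l},\qquad\mathbb E_{l-1}\Delta^2\le C\gamma^{2(k-l)}/N,\qquad|\mathbb E_{l-1}\Delta|\le C\gamma^{k-l}/N.\tag{A.7}
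$$

**Lemma 7.** *Let $\mathcal E=\log B+F(\mathbf x)/N$. Then*
$$
\mathbb E^*|\mathcal E|\le C(\sigma+\sigma^2),\qquad|\log\mathbb E^*e^{\mathcal E}|\le C\sigma^2 .
$$
*The same bounds hold for $\mathcal E'=\log B'+F(\mathbf x')/N$, also under $\mathbb E^*$.*

*Proof.* Write $y=T_k-1$. It is the sum of $(w_k(x_k)-1)/N$ and $N-1$ conditionally independent centred terms of size $O(1/N)$. Consequently
$$
\mathbb E_{k-1}y=\frac{w_k(x_k)-1}N,\qquad\mathbb E_{k-1}y^2=\frac{\zeta_k(w_k^2)-1}N+O(N^{-2}),
$$
while $\mathbb E_{k-1}y^3$ and $\mathbb E_{k-1}y^4$ are $O(N^{-2})$. Insert these in $1/T_k=1-y+y^2-y^3+y^4/T_k$. Since $1/C\le c_k\le C$, we obtain
$$
\log c_k=-\frac{\varphi_k(\zeta_k)}N+O(N^{-2}),\qquad\varphi_k(\mu)=\frac{h_k(x_k)}{\mu(h_k)}-\frac{\mu(h_k^2)}{\mu(h_k)^2}.
$$

We have $\sum_k\varphi_k(\mu_k)=F(\mathbf x)$. Also $\Phi_{l,k}(\eta_l)=\Phi_{l+1,k}(\zeta_{l+1})$ for $l<k$, so
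$$
\sum_{k=0}^n\varphi_k(\zeta_k)=F(\mathbf x)+\sum_{l=0}^{n-1}V_l,\qquad V_l=\sum_{k=l+1}^n\big\{\varphi_k(\Phi_{l,k}(\eta_l))-\varphi_k(\Phi_{l,k}(\zeta_l))\big\}.
$$
Now $\varphi_k(\mu)$ is a function of $(\mu(h_k),\mu(h_k^2))\in[1/C,C]^2$ with bounded first and second derivatives. By Taylor's formula, each term of $V_l$ is a linear combination of $\Delta_{l,k}(h_k)$ and $\Delta_{l,k}(h_k^2)$, with bounded $\mathcal F_{l-1}$-measurable coefficients, plus a remainder bounded by $C$ times the sum of their squares. Summing (A.7) over $k$ gives
$$
|V_l|\le C,\qquad|\mathbb E_{l-1}V_l|\le C/N,\qquad\mathbb E_{l-1}V_l^2\le C/N .
$$
By (A.5) for the primed system and the Cauchy–Schwarz inequality,
$$
|\mathbb E^*_{l-1}V_l|\le|\mathbb E_{l-1}V_l|+|\mathbb E_{l-1}[(D_l'-1)V_l]|\le C/N .
$$
Therefore $\mathcal E=-M/N+O(\sigma^2)$, where $M=\sum_l(V_l-\mathbb E_{l-1}^*V_l)$ is a sum of $n$ bounded $\Gamma^*$-martingale differences. We have $\mathbb E^*|M|\le C\sqrt n$. The inequalities of Jensen and Hoeffding give $1\le\mathbb E^*e^{-M/N}\le e^{C\sigma^2}$. This proves both bounds. The argument for $\mathcal E'$ is identical. ∎

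### A.5 The distance between the two filters

**Lemma 8.** *For $0\le k\le n$, $\ \mathbb E^*\big[\mathbb E_{k-1}(T_k-T_k')^2\big]\le C/N^2$.*

*Proof.* Let $(U_k,U_k')$ have the conditional law of a free pair at time $k$ given $\mathcal F_{k-1}$. This law is defined even if $N=1$. Put
$$
\delta_k=\mathbb E_{k-1}d(U_k,U_k'),\qquad\bar\delta=\max_k\mathbb E^*\delta_k .
$$
Then $\delta_0=0$ and $|\zeta_k(f)-\zeta_k'(f)|\le\operatorname{Lip}(f)\delta_k$.

*Step 1: a variance bound.* Let $f,f'$ be $\mathcal F_{k-1}$-measurable functions bounded by $\beta$, with $\zeta_k(f)=\zeta_k'(f')=0$ and
$$
|f(u)-f'(u')|\le\beta\,(d(u,u')+\delta_k).
$$
The free pairs are conditionally independent, their contributions are centred, and $d\le1$. Hence
$$
\mathbb E_{k-1}\big(\eta_k(f)-\eta_k'(f')\big)^2\le4\beta^2\big(N^{-2}+\delta_k/N\big).\tag{A.8}
$$
By Lemma 6 this applies to $w_{k,m}-1$ and $w_{k,m}'-1$ with $\beta=C$. In particular, the lemma follows once we show that $\bar\delta\le C/N$.

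*Step 2: the normalising sums.* Let $\kappa_k=|\log\eta_k(G_k)-\log\eta_k'(G_k)|$. Both $\eta_k(G_k)$ and $\eta_k'(G_k)$ telescope from $\mu_k(G_k)$, so
$$
\eta_k(G_k)-\eta_k'(G_k)=\sum_{l=0}^k\big\{\Delta_{l,k}(G_k)-\Delta_{l,k}'(G_k)\big\}.
$$
Take $f=G_k$ in (A.6). Subtracting a constant from $\bar S_{l,k}G_k$ changes neither $\chi$ nor $\chi'$, and makes both its supremum norm and its Lipschitz constant at most $C\gamma^{k-l}$. Thus $\chi,\chi'$ satisfy the conditions of Step 1 at time $l$ with $\beta=C\gamma^{k-l}$. Moreover,
$$
|\Delta_{l,k}(G_k)-\Delta_{l,k}'(G_k)|\le C|\eta_l(\chi)-\eta_l'(\chi')|+C\gamma^{k-l}|\eta_l(w_{l,k})-\eta_l'(w_{l,k}')| .
$$
Apply (A.8) to both terms, use $D_l'\le C$ and Jensen's inequality, and sum over $l$. As $G_k\ge e^{-L}$, this gives
$$
\mathbb E^*\kappa_k\le C\Big(1/N+\sqrt{\bar\delta/N}\Big).\tag{A.9}
$$

*Step 3: contraction.* Put
$$
s_k=\mathbb E_{k-1}\big[w_k(U_k)\,\psi(d(U_k,U_k'))\big],\qquad\bar s=\max_k\mathbb E^*s_k .
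$$
Then $s_0=0$ and $\delta_k/C\le s_k\le C\delta_k$.

Fix $k<n$ and write $d_i=d(\xi_k^i,\xi_k'^{\,i})$. Both members of a free pair at time $k+1$ choose parent $i$ with probability
$$
W_k^i\wedge W_k'^{\,i}\ge W_k^ie^{-Ld_i-\kappa_k}.
$$
Also $W_k^i\,R_{k+1}w_{k+1}(\xi_k^i)=w_k(\xi_k^i)/(NT_k)$, and these numbers sum to one. Keep only the event of equal parent indices, and apply Jensen's inequality together with part 3 of A2. Since $L\le\Lambda\varepsilon/2$, we get
$$
\begin{aligned}
1-s_{k+1}&=\mathbb E_k\big[w_{k+1}(U_{k+1})e^{-\Lambda d(U_{k+1},U_{k+1}')}\big]\\
&\ge e^{-\kappa_k}\sum_i\frac{w_k(\xi_k^i)}{NT_k}e^{-Ld_i-\Lambda(1-\varepsilon)d_i}
\ \ge\ e^{-\kappa_k}\Big(1-\gamma\frac{\Theta_k}{T_k}\Big),
\end{aligned}
$$
where $\Theta_k=N^{-1}\sum_iw_k(\xi_k^i)\psi(d_i)$. Hence $s_{k+1}\le\kappa_k+\gamma\Theta_k/T_k$.

We have $0\le\Theta_k\le C$ and $\mathbb E_{k-1}\Theta_k\le s_k+C/N$. By (A.4) and (A.5), $\mathbb E_{k-1}(D_k'/T_k-1)^2\le C/N$. The Cauchy–Schwarz inequality therefore gives
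$$
\mathbb E_{k-1}^*\frac{\Theta_k}{T_k}=\mathbb E_{k-1}\Theta_k+\mathbb E_{k-1}\Big[\Theta_k\Big(\frac{D_k'}{T_k}-1\Big)\Big]\le s_k+\frac CN+C\sqrt{\frac{s_k}N}.
$$
Take $\mathbb E^*$, use (A.9), and maximise over $k$:
$$
\bar s\le\gamma\bar s+C/N+C\sqrt{\bar s/N}.
$$
Since $\gamma<1$, this forces $\bar s\le C/N$, and hence $\bar\delta\le C/N$. ∎

### A.6 Proofs of Theorem 3 and Corollary 4

We have $\mathbb E(Z/\widehat Z')=\mathbb E^*B'=e^{-F(\mathbf x')/N}\mathbb E^*e^{\mathcal E'}$. Averaging over $\mathbf j$ and using Lemma 7 gives, for every trajectory $\mathbf x'$,
$$
|\log p(\mathbf x')+F(\mathbf x')/N|\le C\sigma^2.\tag{A.10}
$$

Let $\Pi=\prod_kD_k/D_k'$. This is the density of the probability measure $(\prod_kD_k)\Gamma$ with respect to $\Gamma^*$. By $\log t\le t-1$ and (A.5), the relative entropy $\mathcal K=\mathbb E^*(-\log\Pi)$ satisfies
$$
\mathcal K=\sum_k\mathbb E^*\mathbb E_{k-1}\Big[D_k'\log\frac{D_k'}{D_k}\Big]\le\sum_k\mathbb E^*\mathbb E_{k-1}\frac{(D_k'-D_k)^2}{D_k}.
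$$
Since $|D_k-D_k'|\le C|T_k-T_k'|+C\,\mathbb E_{k-1}|T_k-T_k'|$, Lemma 8 gives $\mathcal K\le C\sigma^2$. By Pinsker's inequality,
$$
\mathbb E^*(-\log\Pi)^+=\mathcal K+\mathbb E^*(\log\Pi)^+\le\mathcal K+\mathbb E^*(\Pi-1)^+\le\mathcal K+\sqrt{\mathcal K/2}\le C(\sigma+\sigma^2).
$$
Jensen's inequality now yields
$$
\mathbb E\frac Z{\widehat Z\vee\widehat Z'}=\mathbb E^*[B\Pi\wedge B']
\ge\exp\Big\{-\frac{F(\mathbf x)\vee F(\mathbf x')}N-\mathbb E^*|\mathcal E|-\mathbb E^*|\mathcal E'|-\mathbb E^*(-\log\Pi)^+\Big\}.
$$
Using Lemma 7 and averaging over $\mathbf j$, we obtain
$$
a(\mathbf x,\mathbf x')\ge\exp\Big\{-\frac{F(\mathbf x)\vee F(\mathbf x')}N-C(\sigma+\sigma^2)\Big\}.\tag{A.11}
$$
By (A.10), the right side is at least $e^{-C(\sigma+\sigma^2)}(p(\mathbf x)\wedge p(\mathbf x'))$, with a larger $C$. Together with (A.2), this proves Theorem 3. ∎

For Corollary 4(a), integrate (A.11) against $\phi\otimes\phi$, and use Jensen's inequality and (A.3).

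For (b), note that $|F|/N$, $\sigma$ and $\sigma^2$ are all at most $C(n+1)/N$. So (A.11) gives $P(\mathbf x,\cdot)\ge e^{-C(n+1)/N}\phi$.

For (c), let $A=\{F\le t\sqrt{n+1}\}$. By (A.3), $\phi(A^c)\le e^{-t^2/C}$. For every $\mathbf x\in A$, (A.11) gives
$$
P(\mathbf x,d\mathbf x')\ge e^{-\sigma t-C(\sigma+\sigma^2)}e^{-|F(\mathbf x')|/N}\phi(d\mathbf x').
$$
By Jensen's inequality and (A.3), this measure has mass at least $\pi_*=e^{-\sigma t-C(\sigma+\sigma^2)}$, again with a larger $C$. Couple a chain started from $\nu$ with a stationary chain, so that they coalesce with probability at least $\pi_*$ whenever both are in $A$.

By (A.10) and (A.3), $1\le\|p\|_{L^2(\phi)}\le e^{C\sigma^2}$. Since $P$ is a contraction on $L^2(\phi)$, each chain is outside $A$ at any given iteration with probability at most $e^{C\sigma^2}\phi(A^c)^{1/2}$. The chains have therefore failed to coalesce after $\ell$ steps with probability at most $(1-\pi_*)^\ell+2\ell e^{C\sigma^2}\phi(A^c)^{1/2}$. This gives (c). ∎

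### A.7 Proof of Proposition 5

Trajectories correspond bijectively to their bits. Under $\phi$ the bits are independent and equal one with probability $2/3$. Each state has a unique predecessor, so backward sampling returns the positions along the ancestral line of the selected final particle.

The bits drawn by the particles are independent and fair. Given them, the parent indices are independent, with probabilities proportional to the weights. Let $\bar\theta_k$ be the proportion of ones at time $k$, so that $\operatorname{Var}\bar\theta_k=1/(4N)$. Then
$$
\widehat Z/Z=\prod_k\tfrac23(1+\bar\theta_k),
$$
and under $\nu$ the bits are independent and equal one with probability $\mathbb E[2\bar\theta_0/(1+\bar\theta_0)]$. The function $2t/(1+t)$ has second derivative at most $-1/2$ on $[0,1]$, so this probability is at most $2/3-1/(16N)$.

(a) In stationarity the new trajectory has law $\phi$ and the candidate has law $\nu$. They agree with probability at most
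$$
\sum_{\mathbf x}\phi(\mathbf x)\wedge\nu(\mathbf x)\le\sum_{\mathbf x}\sqrt{\phi(\mathbf x)\nu(\mathbf x)} .
$$
Two laws at total variation distance $\delta$ have Hellinger affinity at most $\sqrt{1-\delta^2}$. Applying this to each bit bounds the sum by $e^{-(n+1)/(512N^2)}$.

For the second claim, the stationary flow out of $\mathbf x^\circ$ equals the flow into it, which is at most $\nu(\mathbf x^\circ)$. The probability of leaving is thus at most $\nu(\mathbf x^\circ)/\phi(\mathbf x^\circ)\le(1-3/(32N))^{n+1}$.

(b) The stationary law of the sampler of [16] is the law of the FFBS variables reweighted by $\widehat Z/Z$. Its acceptance rate is therefore $\mathbb E(\widehat Z_1\wedge\widehat Z_2)/Z$ for two independent ordinary filters. This is at most $(\mathbb E\sqrt T)^{2(n+1)}$, where $T=\frac23(1+\bar\theta_0)$. Since $\mathbb ET=1$ and $T\le4/3$,
$$
(\mathbb E\sqrt T)^2=1-\operatorname{Var}\sqrt T\le1-\tfrac3{16}\operatorname{Var}T=1-\frac1{48N}.
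$$

If all bits equal one, the stored estimate takes its maximal value $2^{n+1}$. A candidate is then accepted with probability $\widehat Z'/2^{n+1}$, whose mean is $(3/4)^{n+1}$, and the accepted state has the stationary law. After $\ell$ steps the trajectory therefore has law $\kappa^\ell\delta_{\mathbf x^\circ}+(1-\kappa^\ell)\phi$, with $\kappa=1-(3/4)^{n+1}$. The stated distance follows.

(c) With or without backward sampling, the output is the ancestral line of the selected final particle. Condition on the bits and trace this line backwards. At each of the $n+1$ times, until it has done so, it enters the reference slot with probability at least $1/(2N)$. Once it has entered, the output has the same $X_0$ as the reference. So $X_0$ changes with probability at most $(1-1/(2N))^{n+1}$. ∎
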